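\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\diff}{\mathsf{diff}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{observation}[theorem]{\bf Observation}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}

\title{The Modifiable Areal Unit Problem for Diffusion Distance:\\ All Fine-Scale Limits over Regular, Balanced Zonings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

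\begin{abstract}
The modifiable areal unit problem is the dependence of a spatial statistic on the way a region is cut into tracts. We determine this dependence for the Metropolis-Hastings diffusion distance of Weighill and Williams in the limit of many tracts, assuming that the tracts have uniformly bounded shape and asymptotically equal populations. After rescaling, every subsequential limit of diffusion distance is given by a heat equation. Its conductivity tensor $\sigma(x)$ depends on the zonings but not on the data, the norm or the tolerance. Our main theorem identifies all the possibilities: a uniformly elliptic tensor field occurs if and only if $\det\sigma\le 1/12$ almost everywhere. The constraint is rigid, in that equality forces all but a vanishing fraction of the tracts to have exactly six neighbors, and we prove a quantitative form of this. We then impose a budget on an explicit distortion score of the map and find the exact extremes of the limiting $\ell_2$ diffusion distance, averaged over tolerances. The two extremes coincide at the budget of the square grid. For large budgets the lower one is governed by Wasserstein distance and the upper one by a Cheeger-type ratio.
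\end{abstract}

\section{Introduction}

Most spatial data about people is published for areal units, such as census tracts, whose boundaries could have been drawn in many other ways. It has been known since Gehlke and Biehl~\cite{GB} that conclusions can change when the units do. Openshaw and Taylor~\cite{OT} named this the modifiable areal unit problem (MAUP), and explored by computer the range of values that a statistic takes over different zonings of one region. The problem is particularly serious for statistics computed from an adjacency graph. Rezoning changes the graph as well as the data on it, and this effect need not fade as the units become small.

Weighill and Williams~\cite{WW} recently proposed to measure spatial clustering by \emph{diffusion distance}: the number of steps that the Metropolis-Hastings chain on the adjacency graph needs to bring the data close to uniform. They use it to rank 100 U.S.~cities. Among its limitations they list the MAUP and the poorly understood geometry of adjacency graphs~\cite[Section 1.2]{WW}. To interpret such a ranking, one needs to know what the choice of tracts can do to diffusion distance and what it cannot do.

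We answer this question in the limit of many tracts, for zonings whose tracts have bounded shape and asymptotically equal populations. The bound on shape is arbitrary, and no periodicity or randomness is assumed. We first show that, along a subsequence, all diffusion distances on the city converge after rescaling to those of a heat equation
\[
\rho\,\partial_t u=\nabla\cdot(\sigma\nabla u),
\]
where $\rho$ is the population density (Theorem~\ref{thm:limit}). The whole effect of the zoning is carried by the symmetric matrix field $\sigma$. Our main result, Theorem~\ref{thm:class}, says that a uniformly elliptic field $\sigma$ arises in this way \emph{if and only if}
\[
\det\sigma(x)\le \tfrac1{12}\qquad\text{for almost every }x.
\]
Thus a mapmaker can choose a preferred direction at each point, make diffusion in that direction as fast as desired, and slow diffusion down anywhere. The only restriction is that the product of the two principal conductivities cannot exceed its value for the hexagonal honeycomb. Moreover, that value can be approached only if nearly all tracts have six neighbors (Theorem~\ref{thm:rigid}).

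We then turn to the values of the statistic. Without further constraints on the map, rezoning can produce any positive limit for a pattern that is not already within tolerance of uniform (Corollary~\ref{cor:all}). Under a budget on a distortion score that can be read off the map, we find the exact infimum and supremum of the limiting $\ell_2$ diffusion distance averaged over tolerances (Theorem~\ref{thm:range}). Finally, we show that the determinant bound limits how quickly randomly permuted data can diffuse (Corollary~\ref{cor:null}).

\subsection{Related work}

\paragraph{The modifiable areal unit problem.}
Tobler~\cite{Tobler} called for spatial methods that do not depend on the choice of units. Duchin, Murphy and Weighill~\cite{DMW} study the range of Moran's $I$ over all data on a fixed graph, and point out the difficulty of comparing values across graphs. We fix the data and vary the graph. Among recent mathematical treatments, Huang~\cite{Huang} bounds the effect of zoning on a correlation coefficient in terms of within-zone variance, and Chodrow~\cite{Chodrow} decomposes segregation measures under aggregation. Those results concern information lost inside the units. The effect studied here remains when that loss tends to zero.

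\paragraph{Scaling limits of networks.}
Compactness theorems for discrete energies on irregular meshes are well known~\cite{EG,ACG}. Our Proposition~\ref{prop:compact} is of this type, and its proof follows Murat and Tartar~\cite{MT}. The limit has been identified for particular classes of planar networks, including orthodiagonal maps~\cite{GJN}, ergodic cell configurations~\cite{GMS} and Tutte embeddings~\cite{BCLR}. We ask instead for the set of all limits. For composite materials this is called a G-closure problem, and the special role of the determinant in two dimensions is familiar there~\cite{FM}. In our problem no constituent materials are prescribed, and the constraint comes from planarity and from the fact that transition probabilities sum to one.

\paragraph{Circle packings and spectral graph theory.}
Spielman and Teng~\cite{ST} used the centers of a circle packing as test functions on a planar graph. Roch~\cite{Roch} bounded the speed of all symmetric chains on a graph at once, using embeddings with $|z_i-z_j|^2\le y_i+y_j$ on edges. The two ideas are combined in~\cite{SJ}. In our setting, tangent circles give the non-sharp bound $\det\sigma\le1/\pi^2$. We use nearly orthogonal circles, which make Roch's constraint nearly tight, together with an averaging of angles in the style of Fejes T\'oth~\cite{FT}. The last step of the rigidity proof is modeled on the higher integrability of Jacobians~\cite{Muller}.

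\paragraph{Optimal transport and optimal design.}
Weighill and Williams bound diffusion distance from below by Wasserstein distance~\cite[Proposition 3.4]{WW}. In the continuum, Bouchitt\'e and Buttazzo~\cite{BB} showed that the best distribution of a fixed amount of conductor is given by optimal transport, and Strang~\cite{Strang} related bounded flows to Cheeger-type ratios. Theorem~\ref{thm:range} uses both dualities to describe the extremes of the MAUP.

\subsection{Limitations}

Our results on diffusion distance are asymptotic in the number of tracts, with the population pattern held fixed, and we give no rate of convergence. We exclude sequences of zonings whose tracts become arbitrarily elongated. The classification covers every norm and tolerance, but the exact extremes in Theorem~\ref{thm:range} are for $p=2$ and an average over tolerances. The distortion score used there is adapted to the chain and is not one of the classical compactness scores. We do not estimate $\sigma$ for actual census maps.

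\section{Preliminaries}

A \emph{polygonal domain} is a bounded connected open subset of $\R^2$ whose boundary consists of finitely many disjoint simple closed polygonal curves. The city $\Omega$ is a polygonal domain of area $1$. Its population is a probability measure $d\mu=\rho\,dx$, where $\rho$ is measurable, bounded, and bounded away from zero. A \emph{pattern} is a bounded measurable $f\ge0$ with $\int f\,d\mu=1$, such as the local share of a group divided by its citywide share. We write $|V|$ for the area of $V$, and $c,C$ for positive constants that may change from line to line.

\subsection{Zonings and diffusion distance}

A \emph{zoning} $\Z$ of a region is a locally finite partition of it, up to boundaries, into polygonal \emph{tracts} $U_i$ with connected interiors. Let $x_i$ be the centroid of $U_i$. Two tracts are adjacent if they share a segment, and $d_i$ is the number of neighbors of $U_i$. The Metropolis-Hastings chain with random walk proposals and uniform target has
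\[
P_{ij}=\frac1{\max(d_i,d_j)}\qquad\text{for adjacent }i\neq j,
\]
with the remaining probability on the diagonal.

A zoning is \emph{$\Lambda$-regular at scale $h$} if every tract has diameter at most $\Lambda h$ and area at least $h^2/\Lambda$. A disc of radius $r\ge h$ then meets at most $C(r/h)^2$ tracts. In particular $d_i\le C$, and $P_{ij}\ge1/C$ on edges, where $C=C(\Lambda)$.

\begin{definition}[Admissible sequences]
A sequence $(\Z_N)$ of zonings of $\Omega$, indexed by their numbers of tracts $N\to\infty$, is \emph{admissible} if it is
\begin{itemize}[nosep]
\item \emph{regular}: for some fixed $\Lambda$, each $\Z_N$ is $\Lambda$-regular at scale $h=N^{-1/2}$, and
\item \emph{balanced}: $\sum_i|\mu(U_i)-1/N|\to0$.
\end{itemize}
\end{definition}

Given a pattern $f$ and a zoning of $\Omega$ with $N$ tracts, let $f^\Z$ be the probability vector proportional to the tract shares $\mu(U_i)^{-1}\int_{U_i}f\,d\mu$, and let $\tau$ be the uniform vector. For $1\le p<\infty$ and $\epsilon>0$, the diffusion distance of~\cite{WW} is
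\[
\diff_{p,\epsilon}(f^\Z\to\tau)=\min\{n\ge0:\|f^\Z P^n-\tau\|_p<\epsilon\}.
\]
We rescale it as
\[
\T^\Z_{p,\epsilon}(f):=\frac1N\,\diff_{p,\,\epsilon N^{1/p-1}}(f^\Z\to\tau).
\]
The tolerance is constant for $p=1$ and proportional to $N^{-1/2}$ for $p=2$, as recommended in~\cite[Remark 3.2]{WW}.

\subsection{Conductivities and \texorpdfstring{$\Gamma$}{Gamma}-convergence}\label{sec:gamma}

A \emph{conductivity} is a measurable field $\sigma$ of symmetric $2\times2$ matrices on $\Omega$ with $cI\le\sigma\le CI$. Its energy is $\E_\sigma(u)=\int_\Omega\nabla u\cdot\sigma\nabla u\,dx$ on $H^1(\Omega)$, and $+\infty$ elsewhere in $L^2(\Omega)$. Let $L_\sigma$ be the associated operator on $L^2(\mu)$, and put
\[
\T^\sigma_{p,\epsilon}(f):=\inf\{t\ge0:\|e^{-tL_\sigma}f-1\|_{L^p(\mu)}<\epsilon\}.
\]
Unless $f=1$, the norm here decreases continuously and strictly to $0$, because the heat kernel is strictly positive~\cite{Ouhabaz}.

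Functionals $\E_N$ on $L^2(\Omega)$ \emph{$\Gamma$-converge} to $\E$ if $\liminf\E_N(u_N)\ge\E(u)$ whenever $u_N\to u$, and every $u$ has a \emph{recovery sequence} $u_N\to u$ with $\E_N(u_N)\to\E(u)$. We use the following standard facts~\cite{DalMaso,MT}.
\begin{enumerate}[label=(G\arabic*)]
\item Every sequence of nonnegative quadratic forms has a subsequence that $\Gamma$-converges to a lower semicontinuous quadratic form.
\item $\Gamma$-convergence is preserved by adding continuously converging functionals. If minimizers stay in a compact set, then the minimum values converge, and limits of minimizers are minimizers.
\item For conductivities with common bounds, $\Gamma$-limits can be computed locally, and almost everywhere convergence implies $\Gamma$-convergence. Increasingly fine parallel layers of $aI$ and $bI$ in fixed proportions converge to a constant matrix, whose eigenvalues are the corresponding harmonic and arithmetic means of $a$ and $b$.
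\end{enumerate}

\subsection{Circle patterns}

The following is Thurston's theorem on the torus, with all intersection angles equal to $\arccos\beta<\pi/2$; see \cite[Theorem 13.7.1]{Thurston} and~\cite{CL}.

\begin{theorem}[Thurston]\label{thm:thurston}
Let $H$ be a simple, locally finite triangulation of the plane that is periodic under a lattice, and in which every $3$-cycle bounds a face. Let $0<\beta<1$. After passing to a sublattice of periods, there are periodic radii $r_i>0$ and a straight-line embedding $i\mapsto z_i$ of $H$, whose faces tile the plane, such that
\begin{equation}\label{eq:edge}
|z_i-z_j|^2=r_i^2+r_j^2+2\beta r_ir_j\qquad\text{on every edge}.
\end{equation}
Moreover, there is a matrix $A$ with $|\det A|=1$ such that translating a vertex by a period $v$ translates its image by $Av$.
\end{theorem}

\section{Limits of diffusion distance}

We identify a vector $u=(u_i)$ with the function equal to $u_i$ on $U_i$. For a smooth function $\varphi$ on $\R^2$, put
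\[
\E_\Z^\varphi(u,v):=\frac12\sum_{i,j}\varphi(x_i)P_{ij}(u_j-u_i)(v_j-v_i).
\]
We omit $\varphi$ when $\varphi=1$ and omit $v$ when $v=u$. We set $\E_\Z(u)=+\infty$ if $u$ is not constant on tracts, and abbreviate $\E_{\Z_N}$ to $\E_N$.

\begin{definition}[Convergence of zonings]
An admissible sequence \emph{converges to the conductivity $\sigma$}, written $\Z_N\to\sigma$, if $\E_N$ $\Gamma$-converges to $\E_\sigma$ in $L^2(\Omega)$.
\end{definition}

\subsection{Periodic zonings}

The \emph{effective conductivity} of a periodic zoning of the plane with period cell $Q$ is the positive definite matrix $\sigma$ given by
\begin{equation}\label{eq:cell}
\xi\cdot\sigma\xi=\min\Bigl\{\frac1{|Q|}\sum_{\{i,j\}}P_{ij}(w_i-w_j)^2\ :\ w_i-\xi\cdot x_i\text{ is periodic}\Bigr\},
\end{equation}
where the sum is over the edges of one period. The minimizer is harmonic for $P$, so passing to a sublattice does not change $\sigma$. Applying a linear map $A$ to the zoning replaces $\sigma$ by $A\sigma A^\top/|\det A|$. Every positive definite matrix with the same determinant is obtained in this way, and dilations have no effect.

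\begin{observation}[Three examples with tracts of equal area]\label{obs:examples}
Linear functions are harmonic on the regular honeycomb and on rectangular grids. Hence the honeycomb has $\sigma=I/\sqrt{12}$, and the grid of $a\times b$ rectangles has $\sigma=\frac14\operatorname{diag}(a/b,b/a)$.

The determinant can also be arbitrarily small. Let $m=k^2$, and alternate rows of unit squares with rows of rectangles of width $1/m$ and height $m$, aligned in columns of width $1$. The degrees are $2m+2$ and $4$, and $|Q|=m+1$. Let $w=n$ on the $n$th column, except that $w$ increases linearly to $n+1$ across the last $k$ thin rectangles of each row of that column. Its energy per period is at most $\frac1{2m+2}+\frac1{4k}+\frac{2k}{2m+2}\le\frac2k$, so $\sigma_{11}\le\frac{2}{k(m+1)}$. Testing with the heights of the centroids gives $\sigma_{22}\le m/4$. Thus $\det\sigma\le1/(2k)$.
\end{observation}

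The next lemma lets us cut and paste zonings.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $V$ be a polygonal domain covered by a zoning $\Z$ that is $\Lambda$-regular at scale $h$. If $h$ is small enough, then $V$ has a zoning that is $\Lambda'$-regular at scale $h$ and agrees with $\Z$ outside an $O(h)$-neighborhood of $\partial V$. Here $\Lambda'$ depends only on $\Lambda$ and the angles of $V$.
\end{lemma}

\begin{proof}
Take a polygonal collar of width $h$ along the inside of $\partial V$. Cut it into convex cells of area at least $h^2$ and diameter at most $Ch$, with $C$ depending only on the angles. Keep the tracts in $V$ whose interiors miss the collar. For any other tract, consider the part of its interior that lies in $V$ and outside the collar. Since the interior of the tract is connected, each component of this part shares a segment with some collar cell. Merge it into that cell. The enlarged cells have diameter at most $(C+2\Lambda)h$.
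\end{proof}

\subsection{Existence of limits}

The following proposition collects the homogenization facts that we need. It is proved in Appendix~\ref{app}.

\begin{proposition}[Compactness and locality]\label{prop:compact}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let a polygonal domain $V$ be covered by $\Lambda$-regular zonings at scales $h\to0$. Any sequence of functions with bounded mean on $V$, and bounded energy on the tracts meeting $V$, has a subsequence converging in $L^2(V)$ to an element of $H^1(V)$.
\item Every admissible sequence has a subsequence that converges to a conductivity.
\item Suppose $\Z_N\to\sigma$ and $\varphi\ge0$. If $v_N\to v$ in $L^2$ with bounded energy, then
\[
\liminf_N\E_N^\varphi(v_N)\ge\int\varphi\,\nabla v\cdot\sigma\nabla v\,dx.
\]
For a recovery sequence, the limit exists and equality holds.
\item Suppose $\Z_N\to\sigma$ and $V\subset\Omega$ is open. If on each compact subset of $V$ the zonings eventually agree with rescaled copies of one periodic zoning, then $\sigma$ equals its effective conductivity almost everywhere in $V$.
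\end{enumerate}
\end{proposition}

\begin{theorem}[One conductivity governs all diffusion distances]\label{thm:limit}
If an admissible sequence converges to $\sigma$, then
\[
\T^{\Z_N}_{p,\epsilon}(f)\longrightarrow\T^\sigma_{p,\epsilon}(f)
\]
for every pattern $f$, every $1\le p<\infty$ and every $\epsilon>0$. These limits in turn determine $\sigma$.
\end{theorem}

\begin{proof}
Let $\rho_N=1/(N|U_i|)$ on $U_i$. By admissibility, $c\le\rho_N\le C$ and $\rho_N\to\rho$ weakly-$*$. The operator of $\E_N$ in $L^2(\rho_N)$ is $L_N=N(I-P)$. Suppose that $g_N$ is constant on tracts and $g_N\to g$ in $L^2$. The function $(1+L_N)^{-1}g_N$ minimizes $\E_N(u)+\int(u-g_N)^2\rho_N$. By (G2) and Proposition~\ref{prop:compact}(a), it converges to $(1+L_\sigma)^{-1}g$. Iteration and the Stone--Weierstrass theorem give $F(L_N)g_N\to F(L_\sigma)g$ for every continuous $F$ on $[0,\infty)$ that vanishes at infinity.

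For fixed $t>0$,
\[
\sup_{0\le\lambda\le2N}\frac{|(1-\lambda/N)^{\lfloor tN\rfloor}-e^{-t\lambda}|}{1+\lambda}\longrightarrow0.
\]
Hence $P^{\lfloor tN\rfloor}(1+L_N)^{-1}g_N\to e^{-tL_\sigma}(1+L_\sigma)^{-1}g$. The resolvent has dense range, and the powers of $P$ are contractions of $L^2(\rho_N)$. It follows that $P^{\lfloor tN\rfloor}g_N\to e^{-tL_\sigma}g$ for every such sequence $g_N\to g$.

Take $g_N=Nf^{\Z_N}$, which is uniformly bounded and converges to $f$ in $L^2$. Then
\begin{equation}\label{eq:profile}
N^{1-1/p}\,\|f^{\Z_N}P^{\lfloor tN\rfloor}-\tau\|_p=\|P^{\lfloor tN\rfloor}g_N-1\|_{L^p(\rho_N)}\longrightarrow\|e^{-tL_\sigma}f-1\|_{L^p(\mu)}.
\end{equation}
The left side is nonincreasing in $t$. The right side is continuous, and is either strictly decreasing or zero. So the times at which they fall below $\epsilon$ converge.

Finally, the limits for $p=2$ determine $\|e^{-tL_\sigma}g\|_{L^2(\mu)}$ for all bounded $g$ of mean zero. By polarization they determine $L_\sigma$, hence $\E_\sigma$ and $\sigma$.
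\end{proof}

\begin{remark}[Comparison with Moran's $I$]
Moran's $I$ with weights $PP^\top$ equals $\|f^\Z P-\tau\|_2^2/\|f^\Z-\tau\|_2^2$~\cite{DMW}. Letting $t\to0$ in~\eqref{eq:profile} shows that it tends to $1$ for every nonconstant pattern. In this limit, Moran's $I$ ceases to distinguish patterns while diffusion distance continues to do so.
\end{remark}

\section{Classification of the limits}

\subsection{A honeycomb inequality for periodic zonings}

\begin{theorem}[Honeycomb inequality with stability]\label{thm:periodic}
Let a periodic zoning of the plane be $\Lambda$-regular at scale $1$, with effective conductivity $\sigma$. Then
\[
\eta:=1-\sqrt{12\det\sigma}\ \ge\ 0.
\]
The number of tracts with $d_i\ne6$ per unit area is at most $C(\Lambda)/\log(e/\eta)$, which is read as $0$ when $\eta=0$.
\end{theorem}

\begin{proof}
Constants depend only on $\Lambda$. Unless a range is indicated, sums and counts are over one period $Q$.

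\medskip\noindent\textbf{Step 1: A triangulation.}
Draw the adjacency graph $G$ periodically in the plane, with each edge inside the two tracts it joins. The tracts along a generic circle of radius $10\Lambda$ form a closed walk in $G$ that winds around the center. So every face of $G$ has diameter at most $C$, and its boundary walk has length at most $C$.

In each face with boundary walk $v_1,\dots,v_k$ and $k\ge4$, add a cycle $w_1,\dots,w_k$, join $w_j$ to $v_j$ and $v_{j+1}$, and join all the $w_j$ to one more new vertex. This gives a simple triangulation in which every added edge has an added endpoint. Put $P_{ij}=0$ on the added edges.

Next delete all vertices lying strictly inside a $3$-cycle. The $3$-cycles have bounded size, and their interiors are nested or disjoint. What remains is therefore a periodic triangulation $H$ of bounded degree in which every $3$-cycle bounds a face. Following straight segments shows that $G$ is quasi-isometric to the plane, and both modifications preserve this with constants depending only on $\Lambda$. Isoperimetric inequalities are invariant under quasi-isometries of bounded-degree graphs~\cite{Kanai}, so
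\begin{equation}\label{eq:iso}
\text{every set of $n$ vertices of $H$ has at least $c\sqrt n$ boundary edges.}
\end{equation}

\medskip\noindent\textbf{Step 2: Geometry of the circle pattern.}
Apply Theorem~\ref{thm:thurston} with a small $\beta\le1/2$. Let $D_i$ be the closed disc with center $z_i$ and radius $r_i$. Consider a face $F$ with corners $1,2,3$ and angles $\theta_1,\theta_2,\theta_3$. By~\eqref{eq:edge}, the law of cosines and Heron's formula,
\begin{align}
2|F|\cot\theta_1&=r_1^2+\beta(r_1r_2+r_1r_3-r_2r_3),\label{eq:cot}\\
4|F|^2&=(1-\beta^2)(r_1^2r_2^2+r_2^2r_3^2+r_3^2r_1^2)+2\beta(1+\beta)\,r_1r_2r_3(r_1+r_2+r_3).\notag
\end{align}
In particular,
\begin{equation}\label{eq:area}
r_ir_j\le4|F|\qquad\text{for any two corners $i\ne j$ of $F$.}
\end{equation}
If $a,b\ge0$ and $a+b=1$, then
\[
|az_2+bz_3-z_1|^2=r_1^2+(a^2r_2^2+b^2r_3^2-2\beta ab\,r_2r_3)+2\beta r_1(ar_2+br_3)>r_1^2.
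\]
Thus $D_i$ lies in the interior of the union of the faces at $i$. Every point therefore lies in at most three discs, and $\sum_i r_i^2\le|Q|$.

The three discs of a face have a common point. Indeed, by the minimax theorem,
\[
\min_w\max_{i\le3}\bigl(|w-z_i|^2-r_i^2\bigr)=\max_a\Bigl(2\beta\sum_{i<j}a_ia_jr_ir_j-\sum_ia_i^2r_i^2\Bigr)\le0,
\]
where $a$ ranges over probability vectors in $\R^3$.

Call a face \emph{round} if its angles are within $\theta_0$ of $\pi/3$. Here $\theta_0<\pi/21$ is a small absolute constant, and we take $\beta\le\theta_0$. If a round face has a side of length $s$, then its corners have $r_i^2=(1+O(\theta_0))s^2/2$. So we may fix $\theta_0$ such that every corner $i$ of a round face $F$ satisfies
\begin{equation}\label{eq:round}
|F|\le r_i^2,\qquad |z_i-\text{centroid of }F|^2\le\tfrac34r_i^2.
\end{equation}
Give each deleted vertex radius $0$. Place all the vertices deleted from a face at one common point of its three discs, using the centroid if the face is round. Every edge of $G$ now satisfies
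\[
|z_i-z_j|^2\le(1+\beta)(r_i^2+r_j^2).
\]

\medskip\noindent\textbf{Step 3: The inequality.}
The two coordinates of $z$ are test functions in~\eqref{eq:cell}. Therefore
\begin{equation}\label{eq:test}
\frac{1-\eta}{\sqrt3}|Q|=2\sqrt{\det\sigma}\,|Q|\le\tr(A\sigma A^\top)|Q|\le\sum_{\{i,j\}}P_{ij}|z_i-z_j|^2=(1+\beta)\sum_ir_i^2-X,
\end{equation}
where
\[
X=(1+\beta)\sum_ir_i^2\Bigl(1-\sum_{j\ne i}P_{ij}\Bigr)+\sum_{\{i,j\}}P_{ij}\bigl[(1+\beta)(r_i^2+r_j^2)-|z_i-z_j|^2\bigr]
\]
is a sum of nonnegative terms.

The function $\theta\cot\theta=1-\theta^2/3-\theta^4/45-\cdots$ has second derivative at most $-2/3$ on $(0,\pi)$. The angles of a face thus satisfy
\[
\sum_{i\in F}\theta_i\cot\theta_i\le\frac\pi{\sqrt3}-\frac13\sum_{i\in F}\Bigl(\theta_i-\frac\pi3\Bigr)^2.
\]
By~\eqref{eq:cot} and~\eqref{eq:area}, each corner has $r_i^2\le2|F|\cot\theta_i+4\beta|F|$. Multiply by $\theta_i/(2\pi)$ and sum over all corners of all faces. The angles at a vertex sum to $2\pi$ and the faces have total area $|Q|$, so
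\[
\sum_ir_i^2\le\Bigl(\frac1{\sqrt3}+2\beta\Bigr)|Q|-Y,\qquad Y:=\frac1{3\pi}\sum_F|F|\sum_{i\in F}\Bigl(\theta_i-\frac\pi3\Bigr)^2.
\]
Combining this with~\eqref{eq:test} gives
\begin{equation}\label{eq:deficit}
0\le X+Y\le\Bigl(\frac\eta{\sqrt3}+3\beta\Bigr)|Q|.
\end{equation}
Letting $\beta\to0$ proves $\eta\ge0$. The second assertion is trivial when $\eta\ge c$. From now on we assume that $\eta':=\eta+\beta$ is small.

\medskip\noindent\textbf{Step 4: Defects occupy little area in the circle pattern.}
Call a face of $H$ \emph{good} if it is round and is also a face of $G$, and \emph{bad} otherwise. A bad face $F$ is of one of three kinds.
\begin{itemize}
\item It is not round. Then it contributes at least $c|F|$ to $Y$.
\item It is round and has an added vertex as a corner. By~\eqref{eq:round}, this vertex contributes at least $|F|$ to $X$.
\item It is round and is bounded by a $3$-cycle of $G$ that encloses vertices of $G$. Some edge of $G$ joins a corner to an enclosed vertex. By~\eqref{eq:round}, this edge contributes at least $c|F|$ to $X$.
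\end{itemize}
Each term is used by boundedly many faces. By~\eqref{eq:deficit}, the bad faces have total area at most $C\eta'|Q|$.

If a good face $F$ shares an edge with $F'$, then $|F'|\ge|F|/4$ by~\eqref{eq:area} and~\eqref{eq:round}. Following a shortest chain of faces to a bad face, we see that the faces within $k$ steps of a bad face have total area at most $C16^k\eta'|Q|$.

Let $B$ be the set of corners of bad faces. A vertex of $H$ outside $B$ has exactly six neighbors in $G$, because $\theta_0<\pi/21$. Every vertex of $G$ outside $H$ lies inside a bad face. So there are at most $C\,\#B$ tracts with $d_i\ne6$. The radii can be very uneven, so it remains to convert the bound on area into a bound on $\#B$.

\medskip\noindent\textbf{Step 5: From area to number.}
Let $\nu(z,r)$ be the number of vertices of $H$ embedded within distance $r$ of $z$. For $r\le t\le2r$, by~\eqref{eq:iso}, at least $c\sqrt{\nu(z,r)}$ edges meet the circle of radius $t$ about $z$. Each edge is covered by the discs of its endpoints, so at least $c\sqrt{\nu(z,r)}$ discs meet this circle. Since the overlap is at most three, at most $48$ of them have radius greater than $r$. Integrating over $t$, we find an integer $C_0\ge2$ such that
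\begin{equation}\label{eq:length}
\sum_{j:\ |z_j-z|\le3r,\ r_j\le r}r_j\ \ge\ c\,r\sqrt{\nu(z,r)}\qquad\text{whenever }\nu(z,r)\ge C_0.
\end{equation}
Here and below, $j$ ranges over vertices of $H$.

For $i\in B$, let $s_i$ be the least radius with $\nu(z_i,s_i)\ge C_0$. It is at most $2C_0$ times the largest $r_j$ within graph distance $C_0$ of $i$. Each $D_j$ is covered by the faces at $j$, so Step 4 gives $\sum_{i\in B}s_i^2\le C\eta'|Q|$. Hence all but $C\sqrt{\eta'}\,|Q|$ elements of $B$ belong to
\[
B':=\{i\in B:s_i^2\le\sqrt{\eta'}\}.
\]

Fix a constant $\lambda_0$ larger than $\pi$ times the number of vertices of $H$ per unit area. Let $\lambda_0\le\lambda\le1/\sqrt{\eta'}$. For $i\in B'$, let $t_i$ be the largest $r$ with $\nu(z_i,r)\ge\lambda r^2$. It is finite by the choice of $\lambda_0$, and $t_i\ge s_i$. With $z=z_i$ and $r=t_i$, the sum in~\eqref{eq:length} is at least $c\sqrt\lambda\,t_i^2$. It has at most $9\lambda t_i^2$ terms, by maximality of $t_i$. The squares of its terms sum to at most $48t_i^2$, by bounded overlap. Therefore the terms that fail to satisfy
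\begin{equation}\label{eq:window}
1/C_1\le r_j\sqrt\lambda\le C_1
\end{equation}
contribute at most $57\sqrt\lambda\,t_i^2/C_1$. For a large constant $C_1$, it follows that at least $c\lambda t_i^2$ vertices within distance $3t_i$ of $z_i$ satisfy~\eqref{eq:window}.

Consider the points of $B'$ in a large square. By the Vitali covering lemma, we can select some of them so that the discs of radii $3t_i$ are disjoint and those of radii $9t_i$ cover all the points. Each of the larger discs contains at most $81\lambda t_i^2$ vertices. The $t_i$ are bounded by periodicity, so on letting the square grow we conclude that at least $c\,\#B'$ vertices per period satisfy~\eqref{eq:window}.

There are at least $c\log(1/\eta')$ permitted values of $\lambda$ for which the ranges of radii in~\eqref{eq:window} are disjoint. Since $H$ has at most $C|Q|$ vertices per period, $\#B'\le C|Q|/\log(1/\eta')$. The same bound then holds for $\#B$, and for the number of tracts with $d_i\ne6$. Let $\beta\to0$.
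\end{proof}

\subsection{The determinant bound and its rigidity}

\begin{theorem}[Determinant bound and rigidity]\label{thm:rigid}
Let an admissible sequence with regularity constant $\Lambda$ converge to $\sigma$. Then $\det\sigma\le1/12$ almost everywhere. Let $\delta$ be any weak-$*$ limit point of the indicator functions of $\bigcup\{U_i:d_i\ne6\}$. Then
\[
\delta(x)\le\frac{C(\Lambda)}{\log\bigl(e/(1-\sqrt{12\det\sigma(x)})\bigr)}\qquad\text{for almost every }x.
\]
In particular, if $\det\sigma=1/12$ almost everywhere, then all but $o(N)$ tracts have exactly six neighbors.
\end{theorem}

\begin{proof}
Pass to a subsequence along which the indicators converge to $\delta$, and fix an open square $S\subset\Omega$. Restrict $\Z_N$ to $S$ by Lemma~\ref{lem:restrict}, and repeat the result periodically. This periodic zoning has the same tracts and transition probabilities as $\Z_N$ in $S$, outside an $O(h)$-neighborhood of $\partial S$. Its effective conductivity $\sigma_N^S$ is bounded, as linear test functions show. We may assume that $\sigma_N^S\to\sigma^S$.

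Fix $\xi$, and let $w_N$ be the minimizer in~\eqref{eq:cell}. Apply Proposition~\ref{prop:compact}(a) on larger squares. After subtracting constants, a subsequence converges locally in $L^2$ to a function $w\in H^1_{\mathrm{loc}}(\R^2)$ with $w-\xi\cdot x$ periodic. In particular, $\nabla w$ has mean $\xi$ on $S$.

Let $\varphi\in C_c^\infty(S)$ with $0\le\varphi\le1$. Multiply $w_N$ by a cutoff in $C_c^\infty(S)$ that equals $1$ near the support of $\varphi$. This gives a sequence of bounded energy on $\Z_N$, to which Proposition~\ref{prop:compact}(c) applies. Letting $\varphi\uparrow1$ and using the Cauchy--Schwarz inequality, we get
\[
\xi\cdot\sigma^S\xi\ge\frac1{|S|}\int_S\nabla w\cdot\sigma\nabla w\ge\xi\cdot M_S\,\xi,\qquad M_S:=\Bigl(\frac1{|S|}\int_S\sigma^{-1}\Bigr)^{-1}.
\]
Thus $\det M_S\le\det\sigma^S$. Theorem~\ref{thm:periodic}, applied after rescaling by $1/h$, now gives
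\[
\det M_S\le\frac1{12},\qquad\frac1{|S|}\int_S\delta\le\frac{C(\Lambda)}{\log\bigl(e/(1-\sqrt{12\det M_S})\bigr)}.
\]
Shrink $S$ to a Lebesgue point of $\sigma^{-1}$ and $\delta$. The last assertion follows because every tract has area at least $1/(\Lambda N)$.
\end{proof}

\subsection{All other conductivities occur}

\begin{theorem}[Classification]\label{thm:class}
A conductivity $\sigma$ is the limit of an admissible sequence of zonings of $\Omega$ if and only if $\det\sigma\le1/12$ almost everywhere. Consequently, the pointwise limits of the functions $(f,p,\epsilon)\mapsto\T^{\Z_N}_{p,\epsilon}(f)$ along admissible sequences are exactly the functions $(f,p,\epsilon)\mapsto\T^\sigma_{p,\epsilon}(f)$ for these $\sigma$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:rigid}. The last sentence follows from the first, Proposition~\ref{prop:compact}(b) and Theorem~\ref{thm:limit}. We prove sufficiency. By Observation~\ref{obs:examples}, there is a periodic zoning with tracts of equal area whose effective conductivity has determinant $a^2\le\operatorname{ess\,inf}\det\sigma$. Put $b=1/\sqrt{12}$. Let $\mathcal M$ be a compact set of positive definite matrices with determinants in $\{a^2,b^2\}$, to be chosen in Step 3.

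\medskip\noindent\textbf{Step 1: Patchworks.}
Fix a square grid. Let $\sigma'$ be an $\mathcal M$-valued field that is constant on each square $S$, and let $\rho'$ be the average of $\rho$ over $S\cap\Omega$. For each $S$, take a linear image of the chosen zoning or of the honeycomb with effective conductivity $\sigma'|_S$ and tract area $h^2/\rho'|_S$. Restrict it to $S$ by Lemma~\ref{lem:restrict}, and then restrict the union of these zonings to $\Omega$.

As $h\to0$, all but $O(1/h)$ tracts have $\rho'$-mass exactly $h^2$. So $Nh^2\to1$, and the sequence is admissible for $\rho'$. Its regularity constant depends on $\Omega$, $\mathcal M$, the chosen zoning and the bounds on $\rho$, but not on the grid. By Proposition~\ref{prop:compact}(b) and (d), it converges to $\sigma'$.

\medskip\noindent\textbf{Step 2: Diagonal sequences.}
Suppose that each $\sigma_k$ is the limit of a sequence admissible for a density $\rho_k$, with a common regularity constant. Suppose also that $\rho_k\to\rho$ in $L^1$, and that the $\sigma_k$ have common bounds and $\Gamma$-converge to $\sigma'$. We claim that $\sigma'$ is the limit of a sequence admissible for $\rho$, with the same regularity constant.

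Fix a dense sequence $(g_l)$ in $L^2(\Omega)$, and put $m_l(\E)=\min_u\bigl(\E(u)+\|u-g_l\|_{L^2}^2\bigr)$. By (G2), we can choose from the $k$th sequence a zoning $\Z$ that has at least $k$ tracts, has imbalance at most $1/k$ for $\rho_k$, and satisfies $|m_l(\E_\Z)-m_l(\E_{\sigma_k})|\le1/k$ for $l\le k$. These zonings form a sequence admissible for $\rho$. Each of its subsequential limits has the same values $m_l$ as $\sigma'$, hence the same resolvent, and so equals $\sigma'$. This proves the claim.

Every measurable $\mathcal M$-valued field is an almost everywhere limit of the fields in Step 1, on increasingly fine grids. By (G3) and the claim, all such fields occur, with a common regularity constant.

\medskip\noindent\textbf{Step 3: Layers.}
The values of $\sigma$ lie in a compact set $\mathcal N$ of positive definite matrices with determinants in $[a^2,b^2]$. By (G3), as the proportions vary, the determinant of a layered mixture of $aI$ and $bI$ runs continuously from $a^2$ to $b^2$. So every matrix in $\mathcal N$ is the image of such a mixture under an area-preserving linear map $A$. It is then a layered mixture of $aAA^\top$ and $bAA^\top$. These constituents lie in a compact set depending only on $\mathcal N$ and $a$, which we take as $\mathcal M$.

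By locality, every $\mathcal N$-valued field that is constant on the squares of a grid is a $\Gamma$-limit of $\mathcal M$-valued fields. It therefore occurs, by Step 2. Since $\sigma$ is an almost everywhere limit of such fields, one more application of Step 2 completes the proof.
\end{proof}

\section{Consequences for measurement and inference}

\subsection{The exact range under a distortion budget}

Let $\ell_{ij}$ be the length of the border between adjacent tracts.

\begin{definition}[Distortion score]
The \emph{distortion} of a zoning of $\Omega$ is $\mathsf K(\Z)=\sum_ik_i$, where
\[
k_i=\max\Bigl\{\sum_{j\sim i}P_{ij}|x_i-x_j|^2,\ \ \frac1{16}\sum_{j\sim i}\frac{\ell_{ij}^2}{P_{ij}}\Bigr\}.
\]
\end{definition}

The first term is the mean squared length of a step. The second is at least $(\sum_j\ell_{ij})^2/16$, and plays the role of the squared perimeter in the Polsby--Popper score. Inside a grid of rectangles with aspect ratio $R$, both terms equal $\frac12(R+1/R)|U_i|$. Fine square grids thus have distortion close to $1$.

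To remove the dependence on the tolerance, we average the limiting diffusion distances:
\[
\overline\T^\sigma(f):=\int_0^\infty2\epsilon\,\T^\sigma_{2,\epsilon}(f)\,d\epsilon=\int_0^\infty\|e^{-tL_\sigma}f-1\|^2_{L^2(\mu)}\,dt.
\]
Let $\mathcal J$ be the set of vector fields $J\in L^2$ with $\int J\cdot\nabla v\,dx=\int v(f-1)\,d\mu$ for all $v\in H^1(\Omega)$. The spectral theorem and Thomson's principle give
\begin{equation}\label{eq:thomson}
\overline\T^\sigma(f)=\frac12\langle f-1,L_\sigma^{-1}(f-1)\rangle_\mu=\frac12\min_{J\in\mathcal J}\int J\cdot\sigma^{-1}J\,dx.
\end{equation}
The minimizer is the unique element of $\mathcal J$ of the form $\sigma\nabla u$. Put
\[
W=\sup_{|\nabla v|\le1}\int v(f-1)\,d\mu,\qquad\Phi=\sup_{v\text{ smooth}}\frac{\int v(f-1)\,d\mu}{\int|\nabla v|\,dx}.
\]
Here $W$ is the $1$-Wasserstein distance from $f\mu$ to $\mu$ for the path metric of $\Omega$. By the coarea formula, $\Phi$ is the supremum, over regions, of the excess of $f\mu$ over $\mu$ per unit length of boundary inside $\Omega$. The Hahn--Banach theorem gives the standard dual formulas $W=\inf_{\mathcal J}\|J\|_{L^1}$ and $\Phi=\min_{\mathcal J}\|J\|_{L^\infty}$.

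\begin{theorem}[Exact extremes under a distortion budget]\label{thm:range}
Let $f$ be a nonconstant pattern and let $K\ge1$. Let $\mathcal R_K$ be the set of bounded measurable functions $R\ge1$ with $\int_\Omega(R+1/R)\,dx\le2K$. Over all admissible sequences with $\Z_N\to\sigma$ and $\limsup\mathsf K(\Z_N)\le K$, the infimum and supremum of $\overline\T^\sigma(f)$ are
\[
\T_-(K)=2\inf_{R\in\mathcal R_K}\min_{J\in\mathcal J}\int\frac{|J|^2}R\,dx,\qquad\T_+(K)=2\sup_{R\in\mathcal R_K}\min_{J\in\mathcal J}\int R\,|J|^2\,dx.
\]
In particular $\T_-(1)=\T_+(1)$. For $K>1$,
\[
\frac{W^2}K\le\T_-(K)\le\frac{W^2}{K-1},\qquad4(K-1)\Phi^2\le\T_+(K)\le4K\Phi^2.
\]
\end{theorem}

\begin{proof}
\textbf{Bounds for every sequence.}
Pass to a subsequence along which the measures with mass $k_i$ at $x_i$ converge weakly to a measure $\kappa$. Its mass is at most $K$. Let $k$ be the density of its absolutely continuous part, and let $0\le\varphi\in C_c^\infty(\Omega)$. Proposition~\ref{prop:compact}(c), applied to the two coordinates of the centroids, gives $\int\varphi\,\tr\,\sigma\le\frac12\int\varphi\,d\kappa$. Hence $\tr(4\sigma)\le2k$ almost everywhere.

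Next let $B$ be a constant symmetric matrix, and let $u_N$ be an $\R^2$-valued recovery sequence for $x\mapsto Bx$. The divergence theorem on each tract gives
\[
\int\varphi\,\tr B=-\lim_N\int u_N\cdot\nabla\varphi\le\liminf_N\ \frac12\sum_i\sum_{j\sim i}(\varphi(x_i)+Ch)\,\ell_{ij}\,|u_j-u_i|.
\]
Now use $2\ell_{ij}|u_j-u_i|\le P_{ij}|u_j-u_i|^2+\ell_{ij}^2/P_{ij}$ and Proposition~\ref{prop:compact}(c) to obtain
\[
\int\varphi\,\bigl(2\,\tr B-\tr(B\sigma B)\bigr)\,dx\le8\int\varphi\,d\kappa.
\]
At almost every $x$, we thus have $2\,\tr B-\tr(B\sigma B)\le8k$ for all rational symmetric $B$. Letting $B\to\sigma(x)^{-1}$ gives $\tr((4\sigma)^{-1})\le2k$.

Let $\alpha_1\ge\alpha_2$ be the eigenvalues of $4\sigma$, and put $R=\max(\alpha_1,1/\alpha_2)\geq 1$. If $\alpha_1\alpha_2\ge1$, then $R+1/R\le\alpha_1+\alpha_2$. Otherwise $R+1/R\le1/\alpha_1+1/\alpha_2$. In both cases $R+1/R\le2k$, so $R\in\mathcal R_K$. Since $R^{-1}I\le4\sigma\le RI$, formula~\eqref{eq:thomson} gives $\T_-(K)\le\overline\T^\sigma(f)\le\T_+(K)$.

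\medskip\noindent\textbf{Sharpness.}
Fix $R\in\mathcal R_K$, and let $s$ be either $R/4$ or $1/(4R)$. Choose $u$ with $s\nabla u\in\mathcal J$. Let $\sigma$ have eigenvalue $s$ along $\nabla u$ and $1/(16s)$ across it, using a fixed direction where $\nabla u=0$. Then $\sigma\nabla u=s\nabla u$, so
\[
\overline\T^\sigma(f)=\frac12\min_{J\in\mathcal J}\int\frac{|J|^2}s\,dx.
\]
Each value $\sigma(x)$ is the effective conductivity of a rotated grid of rectangles with aspect ratio $R(x)$. Run Steps 1 and 2 of the proof of Theorem~\ref{thm:class} with these grids. In a patchwork, the $O(1/h)$ tracts near the seams have perimeter $O(h)$, so they contribute $O(h)$ to $\mathsf K$. We can therefore choose the diagonal sequence so that $\Z_N\to\sigma$ and $\mathsf K(\Z_N)\to\frac12\int(R+1/R)\le K$.

\medskip\noindent\textbf{Explicit estimates.}
Every $R\in\mathcal R_K$ has $\int R\le2K$. Thus $\|J\|_{L^1}^2\le2K\int|J|^2/R$ and $\int R|J|^2\le2K\|J\|_{L^\infty}^2$. These give $\T_-\ge W^2/K$ and $\T_+\le4K\Phi^2$.

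Conversely, $R=1+2(K-1)g$ belongs to $\mathcal R_K$ for every bounded $g\ge0$ with $\int g\le1$. Given $J\in\mathcal J$, let $g$ increase to $|J|/\|J\|_{L^1}$. This gives $\T_-\le\|J\|_{L^1}^2/(K-1)$. Given a smooth nonconstant $v$, take $g=|\nabla v|/\|\nabla v\|_{L^1}$. For every $J\in\mathcal J$,
\[
\int R|J|^2\ge2(K-1)\Bigl(\int g|J|\Bigr)^2\ge2(K-1)\Bigl(\frac{\int v(f-1)\,d\mu}{\|\nabla v\|_{L^1}}\Bigr)^2.
\]
Optimizing over $J$ in the first estimate and over $v$ in the second finishes the proof.
\end{proof}

Some budget is necessary if diffusion distances on different maps are to be compared, even at a fixed tolerance.

\begin{corollary}[Without a budget, every value occurs]\label{cor:all}
Let $f$ be a pattern, let $1\le p<\infty$, and let $0<\epsilon<\|f-1\|_{L^p(\mu)}$. The limits of $\T^{\Z_N}_{p,\epsilon}(f)$ along admissible sequences fill exactly the interval $(0,\infty)$.
\end{corollary}

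\begin{proof}
Every limit has the form $\T^\sigma_{p,\epsilon}(f)$, which is positive and finite. The heat flow keeps $f$ bounded, so there is an $\epsilon'>0$, independent of $\sigma$, with
\[
\T^\sigma_{p,\epsilon}(f)\le\T^\sigma_{2,\epsilon'}(f)\le\overline\T^\sigma(f)/\epsilon'^2.
\]
By Theorem~\ref{thm:range} with $K$ large, this can be made arbitrarily small. By Theorem~\ref{thm:class}, we may replace $\sigma$ by $s\sigma$ for any $0<s\le1$, which multiplies $\T^\sigma_{p,\epsilon}(f)$ by $1/s$.
\end{proof}

\subsection{The permutation null}

A zoning can be tailored to disperse any one pattern quickly. The determinant bound shows that this is impossible for randomly permuted data, on the time scales that our limit describes.

\begin{corollary}[A speed limit under the permutation null]\label{cor:null}
Let an admissible sequence converge to $\sigma$. For each $N$, let $g\ne\tau$ be any probability vector on the tracts, and let $g_\pi$ be a uniformly random permutation of it. Then
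\[
\liminf_{t\to0}\ \liminf_{N\to\infty}\ tN\,\frac{\mathbb E_\pi\|g_\pi P^{\lfloor tN\rfloor}-\tau\|_2^2}{\|g-\tau\|_2^2}\ \ge\ \frac1{8\pi}\int_\Omega\frac{d\mu}{\sqrt{\det\sigma}}\ \ge\ \frac{\sqrt{12}}{8\pi}.
\]
\end{corollary}

\begin{proof}
By~\cite[Theorem 4.1]{WW}, the fraction equals $(\tr P^{2\lfloor tN\rfloor}-1)/(N-1)$. The tract averages of any finitely many orthonormal eigenfunctions of $L_\sigma$ are asymptotically orthonormal in $L^2(\rho_N)$. Applying the convergence in the proof of Theorem~\ref{thm:limit} to them gives $\liminf_N\tr P^{2\lfloor tN\rfloor}\ge\tr\,e^{-2tL_\sigma}$.

Weyl's law for measurable coefficients~\cite{BS} says that the number of eigenvalues of $L_\sigma$ below $\lambda$ is asymptotic to $\frac\lambda{4\pi}\int(\det\sigma)^{-1/2}d\mu$. Hence $t\,\tr\,e^{-2tL_\sigma}\to\frac1{8\pi}\int(\det\sigma)^{-1/2}d\mu$ as $t\to0$. The last inequality is Theorem~\ref{thm:rigid}.
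\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:compact}}\label{app}

\textbf{Part (a).}
Let $V'\subset V$ be open and convex, and let $\xi\in\R^2$. For almost every $x\in V'\cap(V'-\xi)$, the segment $[x,x+\xi]$ avoids the corners of the tracts. The tracts it meets then form a connected subgraph with at most $C(1+|\xi|/h)$ vertices. A given tract is met only for $x$ in a set of area at most $Ch(|\xi|+h)$. The Cauchy--Schwarz inequality along a simple path therefore gives
\begin{equation}\label{eq:translate}
\int_{V'\cap(V'-\xi)}|u(x+\xi)-u(x)|^2\,dx\le C(|\xi|+h)^2\,\E(u),
\end{equation}
where $\E$ is the energy on the tracts meeting $V$.

Integrating~\eqref{eq:translate} over $\xi$ bounds the variance of $u$ on $V'$ by $C\E(u)$. Let $u^r(x)$ be the average of $u$ over the points of $V'$ within distance $r$ of $x$. Then~\eqref{eq:translate} also gives $\|u-u^r\|^2_{L^2(V')}\le C(r+h)^2\E(u)$. For fixed $r$, the operator $u\mapsto u^r$ is compact. So bounded sequences of bounded energy are relatively compact in $L^2(V')$. Passing to the limit in~\eqref{eq:translate} shows that every limit $u$ lies in $H^1(V')$, with $\int_{V'}|\nabla u|^2\le C\liminf\E(u_N)$. The domain $V$ is connected and is a finite union of such sets $V'$, so these conclusions hold on $V$.

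\medskip\noindent\textbf{Part (b).}
By (G1), a subsequence of $\E_N$ $\Gamma$-converges to a quadratic form $\E$. The proof of (a) gives $\E(u)\ge c\int|\nabla u|^2$, with $\E=+\infty$ outside $H^1$. Sampling at the centroids gives $\E(u)\le C\int|\nabla u|^2$ for smooth $u$. By lower semicontinuity, this holds on all of $H^1(\Omega)$.

Let $u_N\to u\in H^1$ be a recovery sequence, and let $v_N\to v$ have bounded energy. Expanding $\liminf\E_N(u_N+tv_N)\ge\E(u+tv)$ for small $t$ of both signs shows that $\E_N(u_N,v_N)\to\E(u,v)$. Define the \emph{flux} of $u_N$ by
\[
q_N=\frac1{2|U_i|}\sum_jP_{ij}(u_j-u_i)(x_j-x_i)\qquad\text{on }U_i.
\]
It is bounded in $L^2$. Pass to a subsequence along which it converges weakly to $q$. Write $\varphi v_N$ for the function with values $\varphi(x_i)v_i$. The discrete product rule and Taylor's formula give
\begin{equation}\label{eq:product}
\E_N(u_N,\varphi v_N)=\E_N^\varphi(u_N,v_N)+\int v_N\,q_N\cdot\nabla\varphi\,dx+O(h).
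\end{equation}
Taking $v_N=1$ yields $\E(u,\varphi)=\int q\cdot\nabla\varphi$ for smooth $\varphi$, and hence for all $\varphi\in H^1$. For general $v_N$, it follows that
\begin{equation}\label{eq:divcurl}
\E_N^\varphi(u_N,v_N)\longrightarrow\int q\cdot\nabla(\varphi v)-\int v\,q\cdot\nabla\varphi=\int\varphi\,q\cdot\nabla v.
\end{equation}

Let $q^1,q^2$ be limiting fluxes for the two coordinate functions, and let $\sigma$ be the matrix with these columns. The left side of~\eqref{eq:divcurl} is symmetric. Taking $v_N$ to be the recovery sequence for the $k$th coordinate therefore gives $q\cdot e_k=q^k\cdot\nabla u$. Hence $\sigma$ is symmetric, $q=\sigma\nabla u$, and $\E=\E_\sigma$. Testing with $t^{-1}\varphi(x)\sin(t\,\xi\cdot x)$ and letting $t\to\infty$ shows that $cI\le\sigma\le CI$, and that $\E$ determines $\sigma$. In particular, \eqref{eq:divcurl} holds with $q=\sigma\nabla u$ along the whole of any sequence converging to $\sigma$.

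\medskip\noindent\textbf{Part (c).}
For a recovery sequence, the assertion is~\eqref{eq:divcurl} with $v_N=u_N$. In general, let $u_N$ be a recovery sequence for $v$. Apply~\eqref{eq:divcurl} to the right side of
\[
\E_N^\varphi(v_N)\ge2\E_N^\varphi(u_N,v_N)-\E_N^\varphi(u_N).
\]

\medskip\noindent\textbf{Part (d).}
Let $\sigma_0$ be the effective conductivity, and let $w_N$ be the rescaled minimizer in~\eqref{eq:cell} for a vector $\xi$. Then $w_N$ is harmonic and converges to $\xi\cdot x$. Its flux converges weakly to its mean over a period, which is $\sigma_0\xi$ by polarization of~\eqref{eq:cell}.

Let $\varphi\in C_c^\infty(V)$, and cut $w_N$ off away from the support of $\varphi$. Let $u_N$ be a recovery sequence for a linear function $u$. Harmonicity gives $\E_N(w_N,\varphi u_N)=0$ for large $N$. The identity~\eqref{eq:product} requires only bounded energy, so
\[
\E_N^\varphi(w_N,u_N)\longrightarrow-\int u\,\sigma_0\xi\cdot\nabla\varphi=\int\varphi\,\sigma_0\xi\cdot\nabla u.
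\]
By~\eqref{eq:divcurl}, the same limit equals $\int\varphi\,\xi\cdot\sigma\nabla u$. Since $\varphi$, $\xi$ and $u$ are arbitrary, $\sigma=\sigma_0$ almost everywhere in $V$. \qed

\end{document}
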